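# Spurious clusters and the limits of consistency in k-parameters clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gallegos and Ritter proved that k-parameters clustering is strongly consistent if the admitted number $g$ of clusters is a drop point of the population criterion. We show that this hypothesis cannot be removed, even for normal data in the normal model, where the population solution is unique. For every $g\ge2$ the optimal parameters are almost surely unbounded, and they converge in probability in dimension one only. As far as the bound on $g$ permits, the optimal partition splits off an asymptotically Poisson number of singletons in the plane and of order $(\log n)^{d/2-1}$ clusters in dimension $d\ge3$. We also determine the penalty that restores consistency. For parents with a nondegenerate population solution and tails no heavier than the fitted ones, a series test with threshold $\frac d2\log\log n$ is sufficient for strong consistency. It is necessary if the tails are as heavy as the fitted ones. All results are proved for the radial functions $t^\alpha/2$, $\alpha>1/2$, with $d/2\alpha$ in place of $d/2$.

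**Keywords:** Cluster analysis, Classification models, Drop points, Spurious clusters, Extreme values, Model selection

## 1 Introduction

The large sample theory of criterion based clustering goes back to Pollard [13], who showed that optimal $k$-means converge to the solution of a population problem. Symons's [16] MAP criterion estimates mixing rates and scale matrices along with the means. Its consistency was established by García-Escudero et al. [5] with trimming and eigenvalue constraints, and by Gallegos and Ritter [4] for elliptical models under the affine equivariant HDBT constraints $V_j\succeq cV_\ell$. The latter authors call the method *k-parameters clustering*.

In contrast to $k$-means, the minimum of the MAP population criterion need not fall when one more cluster is admitted. If it does fall between $g-1$ and $g$, then $g$ is called a *drop point*, and so is $g=1$. Two results of [4] rest on this notion. Theorem 1(d),(e) asserts almost sure convergence of the optimal parameters when $g$ is a drop point. Corollary 1 recovers the largest drop point up to a given bound by charging a penalty $\varepsilon n$ per cluster to the log-likelihood, where $\varepsilon$ must lie below an unknown threshold. We ask whether the drop point is needed in the first result and how far the penalty can be lowered in the second.

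There is reason to hope that neither is needed. The entropy term of the criterion discourages superfluous clusters, and it has been used to select their number, see Biernacki and Govaert [2] and Tabor and Spurek [17]. Dumont [3] proved consistency of the unpenalized choice for compact sample and parameter spaces and densities bounded above and below. He suggested that these assumptions might be relaxed in the normal case. Baudry [1] studied penalties for the related conditional classification likelihood, again on compact parameter spaces. García-Escudero et al. [6] calibrate the gain from an additional cluster by the bootstrap.

We show that the hope fails in the model of [4], and by how much. Consider the normal model and a sample from one normal population on $\mathbb R^d$. The population solution is unique and has one component. Nevertheless, the sample optimum almost surely has further, remote components for infinitely many $n$. If the bound on the number of clusters grows fast enough, while remaining $n^{o(1)}$, then the number of these spurious clusters

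- tends to zero in probability if $d=1$;
- is asymptotically Poisson with mean $1/(ec)$ if $d=2$;
- is asymptotic in probability to $(\log n)^{d/2-1}/\big(e\,c^{d/2}\,\Gamma(d/2)\big)$ if $d\ge3$.

For $d\le2$ we identify the globally optimal partition with probability tending to one, Theorem 2.

The remedy is given by Theorem 1 for the *regular* parents of Definition 1, which may have any number of clusters. In the normal model, a nondecreasing penalty $p_n=o(n)$ per cluster is strongly consistent for all of them if and only if
$$\sum_n \frac{(\log n)^{d/2-1}}{n}\,e^{-p_n}<\infty .$$

Iterated logarithms are familiar in model selection since Hannan and Quinn [8], see also Sin and White [15] for misspecified models. For the *mixture* likelihood, Gassiat and van Handel [7] showed that $\log\log n$ is the minimal order of the penalty in location mixtures with bounded means. With unbounded means the mixture likelihood ratio diverges already on the line, Hartigan [9], and has a Gumbel limit, Liu and Shao [12]. These results do not apply to the classification likelihood. Here the bulk of the data produces no additional clusters, and the threshold is determined by single extreme observations. That a gross outlier attracts a component of its own is well known, see Hennig [10]. Our main task is to prove that, asymptotically, no other configuration does better.

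## 2 Asymptotic behavior

Fix $d\ge1$, $0<c\le1$, and $\alpha>1/2$, and put
$$\phi(t)=t^\alpha/2,\qquad s=\frac d{2\alpha}.$$
The normal model is $\alpha=1$. A *component* is a triple $a=(\pi_a,m_a,V_a)\in\,]0,1]\times\mathbb R^d\times \mathrm{PD}(d)$, and $|a-b|$ is the Euclidean distance of two triples. We write
$$U_a(x)=\phi\big((x-m_a)^{\rm T}V_a^{-1}(x-m_a)\big),\qquad E_a=E_{m_a,V_a}=c_\phi(\det V_a)^{-1/2}e^{-U_a},$$
where $c_\phi$ makes $E_a$ a probability density. If $X\sim E_a$ then $U_a(X)$ has the gamma density $y^{s-1}e^{-y}/\Gamma(s)$.

As in [4], $\Theta_{\le g,c}$ consists of all nonempty sets $A$ of at most $g$ components such that $\sum_{a\in A}\pi_a\le1$ and $V_a\succeq cV_b$ for all $a,b\in A$. It carries the Hausdorff metric. We write $\Theta_{\le\infty,c}$ for the union of these spaces. Let $X_1,X_2,\dots$ be i.i.d. with parent distribution $\mu$ and let $F_A=\max_{a\in A}\pi_aE_a$. Up to an additive constant, the sampling and population criteria of [4] are
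$$\Phi_n(A)=-\frac1n\sum_{i=1}^n\log F_A(X_i),\qquad \Phi(A)=-\int\log F_A\,{\rm d}\mu .$$

**Definition 1** *Let $2\le G\le\infty$. A parent $\mu$ with Lebesgue density $f$ is **regular** up to $G$ if there are a set $A^*\in\Theta_{\le G,c}$ of size $g^*<G$ and constants $K,q\ge1$, $0<\delta<1$ such that, with $F_*=F_{A^*}$,*

*(i) $f\le KF_*$;*

*(ii) $\Phi(A)-\Phi(A^*)\ge\delta\rho(A)^q$ for all $A\in\Theta_{\le G,c}$, where $\rho(A)=1\wedge\max_{a\in A^*}\min_{b\in A}|a-b|$;*

*(iii) $\int\log_+(\pi E_{m,V}/F_*)\,{\rm d}\mu\le(1-\delta)\pi$ for all $0<\pi\le\delta$, all $m\in\mathbb R^d$, and all $V$ in $\mathcal V_*=\{V\mid cV_a\preceq V\preceq V_a/c\text{ for all }a\in A^*\}$.*

*Put $T=-\log F_*$. A regular parent has **full tail** if $\liminf_{y\to\infty}y^{1-s}e^yP(T(X_1)>y)>0$.*

By (ii), $A^*$ minimizes $\Phi$, so its mixing rates sum to one. It is therefore the only minimizer. Moreover, $g^*$ is the largest drop point up to $G$, since $\rho$ is bounded away from zero on sets with fewer than $g^*$ elements. Because $\log_+r\le r/e$, condition (iii) follows from (i) whenever $K<e$. The conditions are discussed in Remarks 1, and regular parents with full tail are exhibited in Lemma 6 and Example 1.

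Let $\mu$ be regular up to $G$. We fix integers $G_n$ and penalties $p_n$ such that
$$g^*<G_n\le G,\qquad G_n=n^{o(1)},\qquad 0\le p_n=o(n). \tag{1}$$
Let $A_n$ be any measurable choice of a minimizer of
$$\Psi_n(A)=n\Phi_n(A)+p_n|A|,\qquad A\in\Theta_{\le G_n,c},$$
and let $g_n=|A_n|$. The case $p_n=0$, $G_n=g$ is k-parameters clustering at the non-drop point $g$.

A minimizer exists for large $n$. Indeed, by Theorem 1(a) of [4], $\Phi_n$ has $P$-a.s. a minimizer on $\Theta_{\le g,c}$ for $n\ge gd+1$ if hyperplanes are $\mu$-null and $\mu$ has moments of all orders. This is the only result of [4] that our proofs use. The letter $C$ denotes nonrandom positive constants that do not depend on $n$ and may change from place to place.

Assign each $X_i$ to a component of $A_n$ that attains $F_{A_n}(X_i)$. Let $I_a$ be the set of indices assigned to $a$, its *cluster*, and let $k_a=|I_a|$. Part (b) of the first lemma is a quantitative form of the deletion argument of [13] and [4].

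**Lemma 1** *(a) For each $a\in A_n$ we have $\pi_a=k_a/n$, and $m_a$ lies in the convex hull of $\{X_i\mid i\in I_a\}$.*

*(b) Let $b\in A_n$ and $\emptyset\ne B\subseteq A_n\setminus\{b\}$. The numbers $\log(\pi_bE_b(X_i)/F_B(X_i))$, $i\in I_b$, are nonnegative and their sum is at least $k_b+p_n$.*

**Proof** (a) Keep the assignment, delete components with empty clusters, and give the others the rates $k_a/n$. By the entropy inequality this strictly lowers $\Psi_n$ unless nothing has changed. If $m_a$ were outside the convex hull, its projection onto the hull in the metric defined by $V_a^{-1}$ would be strictly closer to all points of the cluster.

(b) Nonnegativity follows from the assignment rule. Delete $b$ and divide the remaining rates by $1-\pi_b$. Since this cannot lower $\Psi_n$,
$$\sum_{i\in I_b}\log\frac{\pi_bE_b(X_i)}{F_{A_n\setminus\{b\}}(X_i)}\ge p_n-n\log(1-\pi_b)\ge p_n+k_b .$$
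Finally, $F_B\le F_{A_n\setminus\{b\}}$. □

Since $G_n$ may grow, we need an explicit version of the scale bound in Lemma 4 of [4].

**Lemma 2** *Let $\nu$ be a probability on $\mathbb R^d$, let $A\in\Theta_{\le g,c}$, and let $0<h\le1/2$. Assume that*

*(i) each union of $g$ parallel slabs of half-width $h$ has $\nu$-measure at most $1/2$;*

*(ii) $-\int\log F_A\,{\rm d}\nu\le M$.*

*Then all eigenvalues of all $V_a$, $a\in A$, lie in $[h^C,h^{-C}]$, where $C$ depends only on $M,d,\alpha,c$.*

**Proof** Let $v_1\le\dots\le v_d$ be the eigenvalues of $V_a$ and let $u$ be a unit eigenvector for $v_1$. For all $b\in A$ the constraints give $\det V_b\ge c^d\det V_a$ and $V_b^{-1}\succeq c\,uu^{\rm T}/v_1$. By (i), the set where $|u^{\rm T}(x-m_b)|\ge h$ for all $b$ has measure at least $1/2$. Hence
$$M\ge -C+\tfrac12\sum_l\log v_l+\tfrac14(ch^2/v_1)^\alpha. \tag{2}$$
With $z=h^2/v_1$ it follows that $\frac14(cz)^\alpha-\frac d2\log z\le C+d\log(1/h)$. Thus $z^\alpha\le C\log(1/h)$ and $v_1\ge h^C$. Now (2) yields $\log v_d\le C-(d-1)\log v_1\le C\log(1/h)$. □

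**Lemma 3** *Let $\eta=1/(7q)$. Then, $P$-a.s. for eventually all $n$, we have $\max_{i\le n}\|X_i\|\le\log n$, $g_n\ge g^*$, and $\rho(A_n)\le n^{-2\eta}$.*

**Proof** Condition (i) of Definition 1 implies $f(x)\le C\exp(-\|x\|^{2\alpha}/C)$. Hence the one-dimensional projections of $\mu$ have uniformly bounded densities. Since $2\alpha>1$, the integral of $(1+\|x\|)^{2\alpha}$ over $\{\|x\|>\log n\}$ w.r.t. $\mu$ decays faster than any power of $n$. The first claim follows from the Borel–Cantelli lemma.

By the Vapnik–Chervonenkis inequality [18], the empirical measure eventually differs from $\mu$ by at most $n^{-1/3}$ on all half-spaces. It therefore satisfies assumption (i) of Lemma 2 with $g=G_n$ and $h=1/(CG_n)$. Moreover, $\Phi_n(A_n)\le\Phi_n(\{(1,0,I_d)\})\le C$ eventually. By Lemmas 1(a) and 2 there are thus numbers $H_n=n^{o(1)}$ such that both $A_n$ and $A^*$ eventually belong to the class $\mathcal A_n$ of all sets of at most $G_n$ components with
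$$1/n\le\pi_a\le1,\qquad\|m_a\|\le\log n,\qquad H_n^{-1}I_d\preceq V_a\preceq H_nI_d .$$

Uniformly on $\mathcal A_n$ we have $|\log F_A(x)|\le n^{o(1)}(1+\|x\|)^{2\alpha}$. The exterior of the ball $\{\|x\|\le\log n\}$ therefore contributes at most $1/n$ in absolute value to $\Phi(A)$. On this ball, $\log(\pi_aE_a(x))$ is Lipschitz in $a$ with constant at most $n^2$. A net of mesh $n^{-3}$ in each component thus provides $\exp(n^{o(1)})$ functions, bounded by $n^{o(1)}$, that approximate every $\log F_A$ on the ball to within $1/n$. By Hoeffding's inequality, the sample mean of each of them deviates from its expectation by more than $n^{-1/3}/2$ with probability at most $\exp(-n^{1/3-o(1)})$. Consequently, $\sup_{\mathcal A_n}|\Phi_n-\Phi|\le n^{-1/3}$ eventually.

It follows that $\Phi(A_n)-\Phi(A^*)\le2n^{-1/3}+g^*p_n/n\to0$. Hence $\rho(A_n)\to0$, and $g_n\ge g^*$ eventually. But then $\Psi_n(A_n)\le\Psi_n(A^*)$ implies $\Phi_n(A_n)\le\Phi_n(A^*)$, and so $\delta\rho(A_n)^q\le2n^{-1/3}$. □

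For each $a\in A^*$ choose a nearest element of $A_n$. For large $n$ these are $g^*$ distinct components. We call them the *main* components and denote their set by $B_n$. All other components, and their clusters, are called *surplus*.

Put $\varepsilon_n=n^{-\eta}$ and let $\mathcal V\subset \mathrm{PD}(d)$ be any fixed compact neighborhood of $\mathcal V_*$. By Lemma 3, we eventually have $|\log F_{B_n}-\log F_*|\le\varepsilon_n$ on the ball of radius $\log n$. Every surplus component $b$ eventually satisfies $\pi_b\le\varepsilon_n$ and, by the constraints, $V_b\in\mathcal V$. Lemma 1(b) with $B=B_n$ now shows
$$w_i:=\log\frac{k_bE_b(X_i)}{nF_*(X_i)}+\varepsilon_n\ge0\quad(i\in I_b),\qquad\sum_{i\in I_b}w_i\ge k_b+p_n. \tag{3}$$
We exploit (3) first for large clusters and then for small ones.

**Lemma 4** *$P$-a.s. for eventually all $n$, every surplus cluster has at most $(\log n)^2$ elements.*

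**Proof** Choose $\mathcal V$ so small that to each $V\in\mathcal V$ there is $V'\in\mathcal V_*$ with $K\|E_{0,V}-E_{0,V'}\|_1\le\delta/2$. The function $\log_+$ is Lipschitz with constant one and $f\le KF_*$. Therefore (iii) holds for all $V\in\mathcal V$ with the factor $1-\delta/2$.

Fix $m\in\mathbb R^d$, $V\in\mathcal V$, and a positive integer $k\le n\varepsilon_n$. Put $\pi=e^{2\varepsilon_n}k/n$, $r=\pi E_{m,V}/F_*$, and $t=\delta/(8K)$. For $y\ge0$ we have $e^{ty}\le1+ty+\frac12t^2y^2e^{y/2}\le1+ty+2t^2e^y$. Hence $e^{t\log_+r}\le1+t\log_+r+2t^2r$. Since $\int r\,{\rm d}\mu\le K\pi$, we obtain for large $n$
$$\int e^{t\log_+r}\,{\rm d}\mu\le1+t\pi(1-\delta/4),$$
and Markov's inequality gives
$$P\Big(\sum_{i=1}^n\log_+r(X_i)\ge k\Big)\le\exp\big(-tk+tke^{2\varepsilon_n}(1-\delta/4)\big)\le e^{-t\delta k/8}. \tag{4}$$

Let $(m,V)$ run through a net of mesh $1/n$ in $\{\|m\|\le\log n\}\times\mathcal V$ with at most $n^C$ points, and let $k>(\log n)^2$. The sum of the bounds (4) over these choices is summable in $n$, so eventually none of the events occurs. Suppose that a surplus component $b$ has $k_b>(\log n)^2$. Then $k=k_b$ and the net point nearest to $(m_b,V_b)$ satisfy $\log r(X_i)\ge w_i$ for all $i\in I_b$. By (3), one of the events occurs, a contradiction. □

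For small clusters we use dyadic blocks. Let $N$ be a large power of two and put
$$L=\log\log N,\qquad Y_i=T(X_i)-\log N,\qquad \theta=\tfrac12\big(1-\tfrac1{2\alpha}\big)>0 .$$
Given $C_1>0$ and $p\ge0$, call a set $I\subseteq\{1,\dots,2N\}$ of size $k\ge1$ an *$(N,p)$-candidate* if
$$|Y_i|\le C_1L,\quad\|X_i-X_j\|\le C_1L\quad(i,j\in I),\qquad\sum_{i\in I}Y_i\ge p-k\log k-C_1k. \tag{5}$$
Let $M_1(N,p)$ be the number of candidates of size one and let $M_2(N,p)$ be the sum of the sizes of all other candidates. The next lemma is the main step. It shows that all cluster sizes $k\ge2$ together contribute less, by a power of $\log N$, than the bound for singletons.

**Lemma 5** *There is $C_1$ with the following properties.*

*(a) $P$-a.s. for eventually all $n$, with $N\le n<2N$, every surplus cluster $I_b$ of $A_n$ is an $(N,p_n)$-candidate. Moreover, $w_i\le CL$ for $i\in I_b$, and $\|m_b\|\ge(\log n)^{1/(2\alpha)}/C$.*

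*(b) For all large $N$ and all $p\ge0$,*
$$\mathbb E\,M_1(N,p)\le C(\log N)^{s-1}e^{-p},\qquad \mathbb E\,M_2(N,p)\le(\log N)^{s-1-\theta}e^{-p}.$$

**Proof** We begin with two density estimates. For $a\in A^*$ let $T_a=-\log(\pi_aE_a)$. On the set $\{T=T_a\}$ we have $f\le Ke^{-T_a}$. In the coordinates $V_a^{-1/2}(x-m_a)$, the level set $\{T_a=y\}$ is a sphere. For large $y$ its radius is of order $y^{1/(2\alpha)}$, and the derivative of the radius is of order $y^{-2\theta}$. The part of any sphere inside a ball of radius $R$ has area at most $CR^{d-1}$, where area means cardinality if $d=1$. Integrate in polar coordinates and sum over $a$. For large $y$ and every ball $S$ of radius $R$ this gives
$$P(T(X_1)\in{\rm d}y)\le Cy^{s-1}e^{-y}\,{\rm d}y,\qquad P(T(X_1)\in{\rm d}y,\ X_1\in S)\le CR^{d-1}y^{-2\theta}e^{-y}\,{\rm d}y. \tag{6}$$

(a) By (6), $P(\max_{i\le2N}Y_i>(s+1)L)\le C(\log N)^{-2}$, which is summable over the powers of two. So, eventually, $Y_i\le(s+1)L$ for all $i\le 2N$. Since $V_b\in\mathcal V$, (3) yields
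$$0\le w_i\le Y_i+\log k_b+C-U_b(X_i),\qquad i\in I_b. \tag{7}$$
By Lemma 4, $\log k_b\le3L$. Thus (7) shows $Y_i\ge-CL$, $w_i\le CL$, and $U_b(X_i)\le CL$. The last bound implies $\|X_i-m_b\|\le CL$. Summing (7) and using (3), we obtain the last condition in (5). Finally, $T(X_i)\ge\log N-CL$ forces $\|X_i\|\ge(\log n)^{1/(2\alpha)}/C$, and the bound on $m_b$ follows.

(b) Fix a set of $k$ indices and condition on the first of its observations. If the set is a candidate, the other $k-1$ observations lie in a given ball of radius $C_1L$. By (6), the joint density of the $k$ values $Y_i$ on this event is at most
$$C(\log N)^{s-1}\big(CL^{d-1}(\log N)^{-2\theta}\big)^{k-1}N^{-k}e^{-y_1-\dots-y_k}.$$
For $k=1$, integrate over $y_1\ge p-C_1$ and multiply by $2N$.

For $k\ge2$, the domain of integration has volume at most $(2C_1L)^k$, and on it the exponential is at most $k^ke^{C_1k-p}$. There are at most $(2N)^k/k!$ index sets, and $k^k/k!\le e^k$. Therefore
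$$\mathbb E\,M_2(N,p)\le CL(\log N)^{s-1}e^{-p}\sum_{k\ge2}\big(CL^d(\log N)^{-2\theta}\big)^{k-1}.$$
This is at most $(\log N)^{s-1-\theta}e^{-p}$ for large $N$. □

We can now decide when the number of clusters and the parameters are estimated consistently.

**Theorem 1** *Let $\alpha>1/2$, let $\mu$ be regular up to $G$, and assume (1). Consider the conditions*
$$p_n-(s-1)\log\log n\to\infty, \tag{W}$$
$$\sum_{n\ge2}\frac{(\log n)^{s-1}}n\,e^{-p_n}<\infty. \tag{S}$$

*(a) If (W) holds then $P(g_n=g^*)\to1$ and $A_n\to A^*$ in probability.*

*(b) If (S) holds and $(p_n)$ is eventually nondecreasing then, $P$-a.s., $g_n=g^*$ for eventually all $n$ and $A_n\to A^*$.*

*If $\mu$ has full tail then, conversely,*

*(c) if (W) fails, then $\limsup_nP(g_n>g^*)>0$ and $A_n$ does not converge to $A^*$ in probability;*

*(d) if (S) fails then, $P$-a.s., $g_n>g^*$ infinitely often and $\limsup_n\max_{a\in A_n}\|m_a\|=\infty$.*

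**Proof** The main components converge to $A^*$ by Lemma 3, and the surplus means tend to infinity by Lemma 5(a). It is therefore sufficient to prove the claims on $g_n$.

By Lemma 5(b), an $(N,p)$-candidate exists with probability at most $C(\log N)^{s-1}e^{-p}$. With $p=p_n$ this proves (a).

If the penalty is nondecreasing, every $(N,p_n)$-candidate with $n\ge N$ is an $(N,p_N)$-candidate, and
$$(\log N)^{s-1}e^{-p_N}\le C\sum_{N/2<n\le N}\frac{(\log n)^{s-1}}ne^{-p_n}.$$
The Borel–Cantelli lemma proves (b).

For the converse, let $n$ be large and suppose that $g_n=g^*$, that is, $A_n=B_n$. Pick $a\in A_n$ and $i\le n$, multiply all rates by $1-1/n$, and add the component $(1/n,X_i,V_a)$. The new set lies in $\Theta_{\le G_n,c}$. The change lowers $\Psi_n$ by at least
$$(n-1)\log\Big(1-\frac1n\Big)+\log\frac{E_{X_i,V_a}(X_i)}{nF_{B_n}(X_i)}-p_n\ \ge\ T(X_i)-y_n,$$
where $y_n=\log n+p_n+C$. Hence, $P$-a.s. for eventually all $n$, the event $\max_{i\le n}T(X_i)>y_n$ implies $g_n>g^*$. If $\mu$ has full tail, $n$ is large, and $p_n\le\log n$, then
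$$P(T(X_n)>y_n)\ge\frac{(\log n)^{s-1}e^{-p_n}}{Cn}. \tag{8}$$

If (W) fails, then (8) applies along a subsequence on which its right side is at least $1/(Cn)$. This gives (c). The terms of the series (S) with $p_n>\log n$ have a finite sum. So, if (S) fails, the probabilities of the independent events $\{T(X_n)>y_n\}$ have an infinite sum. The second Borel–Cantelli lemma gives (d). □

We next show that the populations of the model are themselves regular. Example 1 of [4] shows that a normal population is not split by the normal population criterion. We need a quantitative form of this fact that is uniform in the number of components. Write $a_0=(1,0,I_d)$ and $E_0=E_{0,I_d}$.

**Lemma 6** *(a) There is $\delta_0>0$ such that every nonempty finite set $A$ of components with $\sum\pi_a\le1$, constrained or not, satisfies*
$$1-\int\sqrt{E_0F_A}\,{\rm d}x\ge\delta_0\min_{a\in A}\big(|a-a_0|\wedge1\big)^2 .$$

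*(b) Each parent $E_{m,V}$ is regular up to $\infty$ with $A^*=\{(1,m,V)\}$ and has full tail.*

**Proof** (a) Denote the left side by $H$ and put $\sigma=\sum\pi_a$. The Cauchy–Schwarz inequality gives $H\ge1-\sqrt\sigma$, so we may assume $\sigma\ge1/2$. Let $(S_a)$ be a measurable partition of $\mathbb R^d$ such that $F_A=\pi_aE_a$ on $S_a$. Then
$$2H\ge\sum_a\int\big(1_{S_a}\sqrt{E_0}-\sqrt{\pi_aE_a}\big)^2{\rm d}x\ge\sum_a\pi_a\int\Big\{\Big(\sqrt{\tfrac{E_0}{\pi_aE_a}}-1\Big)^2\wedge1\Big\}E_a\,{\rm d}x .$$
Put $\psi(z)=\|z\|^{2\alpha}/2$ and $\gamma_a=\frac12\log\det V_a-\log\pi_a$. At $x=m_a+V_a^{1/2}z$, the logarithm of $E_0/(\pi_aE_a)$ equals
$$\ell_a(z)=\psi(z)-\psi(m_a+V_a^{1/2}z)+\gamma_a .$$
Since $(e^{\ell/2}-1)^2\wedge1\ge(\ell^2\wedge1)/8$, some $a\in A$ satisfies $D(a):=\int(\ell_a^2\wedge1)E_0\,{\rm d}z\le32H$. It remains to bound $D(a)/(|a-a_0|\wedge1)^2$ away from zero.

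Assume that this ratio tends to zero along a sequence $a_j=(\pi_j,m_j,V_j)\neq a_0$. After passing to a subsequence, $\ell_{a_j}\to0$ almost everywhere. The convex functions $\psi(m_j+V_j^{1/2}z)-\gamma_{a_j}$ then converge to $\psi$ on a dense set and hence locally uniformly, see [14, Theorem 10.8]. By convexity, their minimizers $z_j=-V_j^{-1/2}m_j$ and their minima $-\gamma_{a_j}$ tend to zero. Evaluation at $z_j+y$ shows $\psi(V_j^{1/2}y)\to\psi(y)$ for all $y$. Thus $V_j\to I_d$, and then $m_j\to0$ and $\pi_j\to1$.

We may now assume that $(a_j-a_0)/|a_j-a_0|$ converges to a unit vector $(\pi',m',V')$. As $\psi$ is continuously differentiable, $\ell_{a_j}(z)/|a_j-a_0|$ converges for $z\ne0$ to
$$-\alpha\|z\|^{2\alpha-2}\big(z^{\rm T}m'+\tfrac12z^{\rm T}V'z\big)+\tfrac12\operatorname{tr}V'-\pi' .$$
By Fatou's lemma this function vanishes almost everywhere. It is a sum of homogeneous functions of the distinct degrees $2\alpha-1$, $2\alpha$, and $0$. Hence $m'=0$, $V'=0$, and $\pi'=0$, a contradiction.

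(b) By affine equivariance it suffices to consider $E_0$. Condition (i) holds with $K=1$, which implies (iii). The inequality $-\log y\ge2(1-\sqrt y)$ gives $\Phi(A)-\Phi(\{a_0\})\ge2H$, and so (ii) holds with $q=2$. The tail is full since $T(X_1)$ is a shifted gamma variable of shape $s$. □

For these parents we can describe the optimum itself. Let
$$u_n=\log n+p_n+1+\tfrac d2\log c,\qquad\kappa=\frac1{e\,c^{d/2}\,\Gamma(s)},\qquad\lambda_n=\kappa(\log n)^{s-1}e^{-p_n}.$$

**Theorem 2** *Let $\alpha>1/2$, let $\mu$ have the density $E_{m,V}$, and put $U_i=\phi((X_i-m)^{\rm T}V^{-1}(X_i-m))$. Assume (1) with $g^*=1$ and $G=\infty$. Let $G_n\to\bar G\in\{2,3,\dots,\infty\}$ and $\lambda_n\to\lambda\in[0,\infty]$.*

*(a) Let $\lambda<\infty$. With probability tending to one, the surplus clusters are exactly the singletons $\{i\}$ with $U_i>u_n$. If there are more than $G_n-1$ of these, the ones with the $G_n-1$ largest values $U_i$ are taken. In particular, $g_n$ converges in distribution to $(1+Z)\wedge\bar G$, where $Z$ is Poisson with mean $\lambda$.*

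*(b) If $\lambda=\infty$ then $g_n\to\bar G$ in probability.*

*(c) If $\lambda=\infty$ and $G_n/\lambda_n\to\infty$ then $g_n/\lambda_n\to1$ in probability, and all but $o_P(\lambda_n)$ clusters are singletons.*

**Proof** The gamma tail shows, for fixed $x$, that $nP(U_1>u_n+x)\sim\lambda_ne^{-x}$ if $\lambda>0$ and that this quantity tends to zero if $\lambda=0$. The case $\lambda=0$ thus follows from Theorem 1(a). Let now $\lambda>0$. We work on the event where the conclusions of Lemmas 3, 4, and 5(a) hold. Its probability tends to one.

Let $a$ be the main component. Then $\pi_a\to1$ and $|U_a(X_i)-U_i|\le\varepsilon_n$ for all $i\le n$. Any component $b$ with $\pi_b=1/n$ and $V_b\succeq cV_a$ satisfies
$$\log\frac{\pi_bE_b(X_i)}{E_a(X_i)}\le U_a(X_i)-\log n-\tfrac d2\log c=U_a(X_i)-u_n+1+p_n, \tag{9}$$
with equality for $b=(1/n,X_i,cV_a)$. Let $J_n$ be the set of indices that form surplus singletons. By (9) and Lemma 1(b) with $B=\{a\}$,
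$$U_i\ge u_n-o(1)\quad\text{uniformly for }i\in J_n. \tag{10}$$

Define the *gain* of a set $A$ as $\Psi_n(\{(1,m_a,V_a)\})-\Psi_n(A)$. The number $k$ of observations in surplus clusters is at most $G_n(\log n)^2=n^{o(1)}$. Hence $k\varepsilon_n=o(1)$ and $(n-k)\log(1-k/n)=-k+o(1)$. The gain of $A_n$ is
$$(n-k)\log\Big(1-\frac kn\Big)+\sum_{b\ne a}\Big\{\sum_{i\in I_b}\log\frac{\pi_bE_b(X_i)}{E_a(X_i)}-p_n\Big\}.$$
We estimate the singletons by (9). In the other surplus clusters each logarithm is at most $w_i\le CL$. So the gain is at most $\sum_{i\in J_n}(U_i-u_n)+R_n+o(1)$, where $R_n=CL\,M_2(N,p_n)$ and $N\le n<2N$.

On the other hand, for any index set $J$ with $|J|<G_n$, the set
$$\{(1-|J|/n,m_a,V_a)\}\cup\{(1/n,X_i,cV_a)\mid i\in J\}$$
belongs to $\Theta_{\le G_n,c}$. By the case of equality in (9), its gain is at least $\sum_{i\in J}(U_i-u_n)-o(1)$. Optimality of $A_n$ yields
$$\sum_{i\in J_n}(U_i-u_n)\ge\max_{|J|<G_n}\sum_{i\in J}(U_i-u_n)-R_n-o(1). \tag{11}$$

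(a) By Lemma 5(b), $M_2(N,p_n)=0$ with probability tending to one. In this case all surplus clusters are singletons and $R_n=0$. The points $U_i-u_n$ in $]-1,\infty[$ converge to a Poisson process with intensity $\lambda e^{-x}$, see [11]. The smallest distance among these points and the origin is therefore bounded away from zero in probability. Among the sets of fewer than $G_n$ of these points, the one described in (a) has the largest sum, and it exceeds all others by at least that distance. By (10) and (11) it equals $J_n$ with probability tending to one.

(b) Fix $0<\lambda'<\infty$. For large $n$ there is $p_n'>p_n$ such that $\kappa(\log n)^{s-1}e^{-p_n'}=\lambda'$. Let $g_n'$ be the size of a minimizer for this penalty. Adding the two optimality inequalities gives $(p_n'-p_n)(g_n-g_n')\ge0$. Apply (a) to $g_n'$ and let $\lambda'\to\infty$.

(c) By Lemma 5(b), both $R_n$ and the number of surplus clusters of size at least two are $o_P(\lambda_n)$. For fixed $x$, the number of indices with $U_i>u_n+x$ is $\lambda_n(e^{-x}+o_P(1))$. Hence (10) shows $|J_n|\le\lambda_n(1+o_P(1))$.

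The set $J=\{i\mid U_i>u_n\}$ is admissible in (11) with probability tending to one, and so $\sum_{i\in J\setminus J_n}(U_i-u_n)=o_P(\lambda_n)$. For each $x>0$, all but $o_P(\lambda_n)$ of the indices with $U_i>u_n+x$ therefore lie in $J_n$. Letting $x\downarrow0$ completes the proof. □

Taking $p_n=0$ answers the first question of the introduction, since (S) then fails for all $s$ and (W) holds just for $s<1$.

**Corollary 1** *Let $\alpha>1/2$, let $\mu$ have the density $E_{m,V}$, fix $g\ge2$, and let $A_n$ minimize $\Phi_n$ on $\Theta_{\le g,c}$. The minimizer $A^*$ of $\Phi$ is unique, but the sequence $(A_n)$ is $P$-a.s. unbounded. Moreover,*

*(a) if $d<2\alpha$ then $A_n\to A^*$ in probability;*

*(b) if $d=2\alpha$ then $|A_n|\to(1+Z)\wedge g$ in distribution, where $Z$ is Poisson with mean $e^{-1}c^{-d/2}$;*

*(c) if $d>2\alpha$ then $P(|A_n|=g)\to1$.*

**Remarks 1** (a) Conditions (i) and (iii) of Definition 1 strengthen properties that hold whenever a minimizer $A^*$ of $\Phi$ on $\Theta_{\le G,c}$ has fewer than $G$ elements. Multiply its rates by $1-\pi$ and add a component $(\pi,m,V)$ with $V\in\mathcal V_*$. Since this cannot lower $\Phi$,
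$$\int\log_+(\pi E_{m,V}/F_*)\,{\rm d}\mu\le-\log(1-\pi).$$
This is (iii) with $1+O(\pi)$ in place of $1-\delta$. Next, let $S$ be the unit ball around $m$ and put $\pi=e\sup_SF_*/\inf_SE_{m,V}$. If $\pi\le1/2$, the same inequality gives $\mu(S)\le2\pi$, and otherwise this bound is trivial. Thus $\mu(S)\le C\sup_SF_*$, an averaged form of (i).

(b) If a regular parent has bounded support then there are no candidates for large $N$. By Lemma 5(a), strong consistency then holds without any penalty. This agrees with Dumont's [3] result for compact models.

(c) The assumption $\alpha>1/2$ is essential for our proof of Lemma 5. It makes the shell that contains the extreme observations thin, so that they rarely have close neighbors. We make no claim for $\alpha\le1/2$. Nor do we claim that untruncated normal mixtures with several components are regular.

**Example 1** Let $\alpha=1$ and $2\le g^*<G<\infty$. We construct a parent with $g^*$ clusters that is regular up to $G$ and has full tail. It is a mixture of well separated, truncated normals with a tail attached. For a probability $\nu$, let $\Delta_\nu(A)$ be the population criterion of $A$ minus that of the best single normal component.

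*Step 1: One truncated normal.* Let $\nu$ be $E_0$ conditioned on $\{\|x\|\le R\}$, with density $f_\nu$ and covariance matrix $vI_d$. Put $a^\circ=(1,0,vI_d)$ and $\varepsilon=e^{-R^2/3}$. For large $R$ the ball has normal probability at least $1-\varepsilon/2$, so that $\int\log(f_\nu/E_0)\,{\rm d}\nu\le\varepsilon$.

If $\Delta_\nu(A)\le\varepsilon$ then $\int\log(f_\nu/F_A)\,{\rm d}\nu\le2\varepsilon$. Hence $\int\sqrt{f_\nu F_A}\ge1-\varepsilon$ and $\int\sqrt{E_0F_A}\ge1-2\varepsilon$. Lemma 6(a) provides $a\in A$ with $|a-a_0|\le C\sqrt\varepsilon$, where $C$ does not depend on $R$. Since $R^2\sqrt\varepsilon\to0$, we can fix $R$ so large that this implies $f_\nu\le2\pi_aE_a$. In particular, $f_\nu\le2E_{a^\circ}$.

Now integrate the inequality $\log F_A\le\log(\pi_aE_a)+\sum_{b\ne a}\log_+\frac{\pi_bE_b}{\pi_aE_a}$ and use $\log_+r\le r/e$ and $-\log\pi_a\ge1-\pi_a$. We find
$$\Delta_\nu(A)\ge\int E_{a^\circ}\log\frac{E_{a^\circ}}{E_a}\,{\rm d}x+\Big(1-\frac2e\Big)(1-\pi_a).$$
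Thus every $A$ contains a component $a$ such that
$$C\Delta_\nu(A)\ge(|a-a^\circ|\wedge1)^2+1-\pi_a, \tag{12}$$
the case $\Delta_\nu(A)>\varepsilon$ being trivial. The same holds for affine images of $\nu$, with a constant that does not depend on the translation.

*Step 2: A separated mixture.* Let $e_1$ be the first unit vector and let $D>0$. Put $m_j=-(j-1)De_1$, $V_1=I_d$, and $V_j=cI_d$ for $2\le j\le g^*$. Let $\nu_j$ be the scaled translate of $\nu$ with mean $m_j$ and covariance matrix $V_j$, and let $S_j$ be its support. Let $\mu_0=\frac1{g^*}\sum\nu_j$, with density $f_0$. Put $a_j=(1/g^*,m_j,V_j)$ and $A^*=\{a_1,\dots,a_{g^*}\}$. For large $D$ we have $F_*=E_{a_j}/g^*$ on $S_j$, and $f_0\le2F_*$.

Write $\Delta_0(A)=\int\log(F_*/F_A)\,{\rm d}\mu_0$ and let $A\in\Theta_{\le G,c}$ satisfy $\Delta_0(A)\le1$. In this step all constants are independent of $D$. Lemma 2 bounds the scale matrices of $A$ above and below. Hence $-\log F_A\ge-C$, and so $-\int\log F_A\,{\rm d}\nu_j\le C$ for each $j$. Some $\pi_bE_b$ is therefore at least $1/C$ at a point of $S_j$ and, with a larger $C$, on all of $S_j$.

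It follows that the components which attain $F_A$ somewhere on $S_j$ have means within distance $C$ of $m_j$. Call their set $A^{(j)}$, and fix $D$ so large that these sets are disjoint. Let $\omega_j$ be the total rate of $A^{(j)}$ and let $\tilde A^{(j)}$ arise from it by dividing the rates by $\omega_j$. Then
$$\Delta_0(A)=\frac1{g^*}\sum_j\Delta_{\nu_j}(\tilde A^{(j)})+\Big(1-\sum_j\omega_j\Big)+\frac1{g^*}\sum_j\big(g^*\omega_j-1-\log(g^*\omega_j)\big).$$
The last term is at least $\sum_j(\omega_j-1/g^*)^2/C$. By (12) there are $b_j\in A^{(j)}$ such that
$$C\Delta_0(A)\ge\sum_j(|b_j-a_j|\wedge1)^2+1-\sum_j\pi_{b_j}. \tag{13}$$
This proves (ii) for $\mu_0$, the case $\Delta_0(A)>1$ being trivial. Since $K=2<e$, $\mu_0$ is regular.

*Step 3: Attaching a tail.* Let $W=\{x\mid\|x\|\ge R',\ e_1^{\rm T}x\ge\|x\|/2\}$. If $R'$ is large and $\delta_1>0$ is small, then $W$ misses all $S_j$, and $\Delta_0(A)\le\delta_1$ implies $\pi_{b_1}E_{b_1}\ge\pi_{b_j}E_{b_j}$ on $W$ for all $j$. Indeed, if $c<1$, the logarithm of the quotient has a uniformly positive definite quadratic part for $j\geq 2$. If $c=1$, it is affine with gradient close to $(j-1)De_1$. In particular, $F_*=E_0/g^*$ on $W$.

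Let $\chi$ be the product of $1_{S_1}$ with a polynomial of degree at most two, chosen so that $\chi$ and $1_WF_*$ have the same moments up to order two. For small $\tau>0$,
$$f=f_0+\tau(1_WF_*-\chi)$$
is a probability density with $f\le\frac52F_*$. It satisfies (i), (iii), and the tail condition of Definition 1. For this parent,
$$\Phi(A)-\Phi(A^*)=\Delta_0(A)-\tau Q(A),\qquad Q(A)=\int(1_WF_*-\chi)\log\frac{F_A}{F_*}\,{\rm d}x .$$
Condition (ii) follows for small $\tau$ once we show $Q\le C\Delta_0$.

Let first $\Delta_0(A)>\delta_1$. We have $\int_WF_*\log(F_A/F_*)\le1$, $|\chi|\le Cf_0$, and $\int|\log(F_A/F_*)|\,{\rm d}\mu_0\le\Delta_0(A)+4/e$. This gives the claim.

Let next $\Delta_0(A)\le\delta_1$ and put $h=\pi_{b_1}E_{b_1}$. On $W\cup S_1$, the function $\log(h/F_*)$ is a single polynomial of degree at most two. We may therefore replace $F_A/F_*$ with $F_A/h$ in $Q(A)$. Let $\sigma$ be the total rate of $A\setminus\{b_1,\dots,b_{g^*}\}$. On $S_1$ we have $0\le\log(F_A/h)\le C\sigma$. On $W$ we use $\log y\le y-1$ and $\int_W(F_A-h)\le\sigma$ to obtain
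$$\int_WF_*\log\frac{F_A}h\,{\rm d}x\le\sigma+\int_W\Big(h-F_*+F_*\log\frac{F_*}h\Big){\rm d}x .$$
With $E_0/g^*$ in place of $F_*$, the last integrand is nonnegative on all of $\mathbb R^d$. Its integral over $\mathbb R^d$ is a smooth function of $b_1$ with minimum zero at $a_1$, and so it is at most $C|b_1-a_1|^2$. Now (13) shows $Q(A)\le C\Delta_0(A)$.

**Example 2** Theorem 1(b) fails without regularity. Let $d=\alpha=1$ and let $\mu$ be uniform on $[0,1]$. A cell of measure $t_j$ has conditional variance at least $t_j^2/12$. Hence every $A$ satisfies
$$\Phi(A)\ge\sum_jt_j\big\{-\log t_j+\tfrac12\log(2\pi e\,t_j^2/12)\big\}=\tfrac12\log(2\pi e/12).$$
Equality holds for both $A'=\{(1,\frac12,\frac1{12})\}$ and $A''=\{(\frac12,\frac14,\frac1{48}),(\frac12,\frac34,\frac1{48})\}$. The only drop point is thus $1$, but the minimizer is not unique.

The sequence $n(\Phi_n(A')-\Phi_n(A''))$ is a centered random walk with bounded, nondegenerate steps. Replacing $A'$ with the sample mean and variance lowers $n\Phi_n$ by $O(\log\log n)$ only. By the law of the iterated logarithm, every penalty $p_n=o(\sqrt{n\log\log n})$ selects more than one cluster infinitely often, $P$-a.s.

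## 3 Model selection

For $G_n=g_{\max}$ and $p_n=\varepsilon n$, the size of a minimizer of $\Psi_n$ is the estimator of Corollary 1 in [4] with $s_g=g$. Theorem 1 and Example 1 say exactly how far this penalty can be lowered for regular parents.

**Corollary 2** *Let $\alpha>1/2$ and assume (1).*

*(a) Let $\mu$ be regular with full tail. The penalty $p_n=\beta\log\log n$, $\beta\ge0$, is weakly consistent for $g^*$ if and only if $\beta>s-1$, and strongly consistent if and only if $\beta>s$. The penalty $s\log\log n+\gamma\log\log\log n$ is strongly consistent if and only if $\gamma>1$.*

*(b) In the normal model, fix $1\le g^*<G<\infty$. A nondecreasing penalty is strongly consistent for all parents that are regular up to $G$ with $g^*$ components if and only if (S) holds with $s=d/2$.*

The critical constants depend neither on the parent nor on the HDBT constant. They are also not given by the number $(d+1)(d+2)/2$ of parameters per cluster, on which AIC and BIC are based. For regular parents with full tail in the normal model, a constant penalty such as that of AIC is weakly consistent only on the line and is never strongly consistent. A penalty of the order $\log n$ is strongly consistent but larger than necessary.

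Theorem 2 also gives the null distribution needed to test whether a data set is clustered at all. Let
$$D_n=n\Big(\min_{A\in\Theta_{\le1,c}}\Phi_n(A)-\min_{A\in\Theta_{\le2,c}}\Phi_n(A)\Big)$$
be the logarithm of the classification likelihood ratio for two clusters against one.

**Corollary 3** *Let $\alpha>1/2$ and let $\mu$ have the density $E_{m,V}$. If $s<1$ then $P(D_n=0)\to1$. Otherwise*
$$P\big(D_n\le(s-1)\log\log n+x\big)\to\exp(-\kappa e^{-x}),$$
*for all $x\ge0$ if $s=1$ and for all real $x$ if $s>1$.*

**Proof** Take $G_n=2$ and choose minimizers of smallest size. Then $g_n=1$ if and only if $D_n\le p_n$. Apply Theorem 2(a) with $p_n=0$ if $s<1$ and with $p_n=(s-1)\log\log n+x$ otherwise. □

For instance, consider the bivariate normal model with the constant $c=0.4$ used in the numerical study of [4]. If the data come from one normal population, the probability that two clusters attain a strictly smaller criterion than one tends to $1-\exp(-1/(0.4e))\approx0.60$. In higher dimensions it tends to one. A strict decrease of the sampling criterion is thus by itself no evidence of a further cluster, however large the sample. Our error terms decay only like powers of $\log n$, so for moderate $n$ the limits above are no substitute for simulated critical values.
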